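# Chebyshev acceleration of gradient descent on symmetric Huber-type losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bell obtains an asymptotic lower bound of $0.3041\ldots/N^2$ for $N$ predetermined gradient steps by testing scalar quadratics and Huber functions. We bound the possible improvement when the tests range over all even convex functions for which $f'(r)/r$ is nonincreasing on $r>0$ and at most one. This class contains every convex combination of those tests and the usual smooth convex robust losses. Take the Chebyshev steps in decreasing order and omit the longest. For all sufficiently large $N$, the worst case over the class is exactly the value of the affine Huber test, which is asymptotic to $0.9564\ldots/N^2$. On the strongly convex members of the class, the corresponding schedule has the optimal asymptotic rate for quadratics. In the other direction, Huber trajectories that cross the minimizer raise Bell's constant to $3/8$.

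## 1 The schedule and its exact worst case

Let $\mathcal S$ consist of the even convex differentiable functions $f:\mathbb R\to\mathbb R$ with $f(0)=0$ whose secant curvature

$$\ell(r)=f'(r)/r,\qquad r>0,$$

is nonincreasing and at most one. Their derivatives are 1-Lipschitz. The class contains the family $\mathcal H$ formed by the quadratics $\lambda x^2/2$, $0\le\lambda\le1$, and the Huber functions

$$f_t(x)=\begin{cases}x^2/2,&|x|\le t,\\ t|x|-t^2/2,&|x|\ge t,\end{cases}\qquad t>0.$$

It is closed under convex combinations. It also contains $\log\cosh x$, $\sqrt{1+x^2}-1$, and $|x|-\log(1+|x|)$.

A schedule $s\in\mathbb R^N$ generates $x_j=x_{j-1}-s_jf'(x_{j-1})$. For $\mathcal C\subseteq\mathcal S$, put

$$V_N(\mathcal C)=\inf_{s\in\mathbb R^N}\ \sup_{f\in\mathcal C,\ |x_0|\le1}f(x_N).$$

If the steps are nonnegative with sum $S$, then $f_t$ with $t=1/(1+2S)$ and $x_0=1$ has terminal value $1/(4S+2)$. This is the affine test of Drori and Teboulle [5]. Bell [4] combines it with all quadratics and shows that the resulting lower bound is asymptotic to $C/N^2$, where $C=0.30419\ldots$ is given by complete elliptic integrals.

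For smooth convex functions in unrestricted dimension, predetermined steps do not reach order $N^{-2}$. The silver rate $N^{-\log_2(1+\sqrt2)}$ of Altschuler and Parrilo [2] is optimal there, by work of Ye and Liu [9] and of Jeong and Hong [6]. Full acceleration is classical on quadratics [10, 8], and random steps achieve it on separable strongly convex functions [3]. Agarwal, Goel, and Zhang [1] study a fractal ordering of the Chebyshev steps and report that it fails numerically on a regularized log-cosh function. We know of no earlier deterministic schedule of order $N^{-2}$ on $\mathcal S$.

Set

$$n=N+1,\quad M=2n+1,\quad \alpha=\frac\pi M,\quad h_k=\frac1{\sin^2k\alpha}\quad(1\le k\le n).\tag{1}$$

**Theorem 1.1.** *There is an absolute constant $N_0$ such that, for $N\ge N_0$, the schedule $(h_2,h_3,\dots,h_n)$ satisfies*

$$\sup_{f\in\mathcal S,\ |x_0|\le1}f(x_N)=\frac1{4S+2},\qquad S=\frac{M^2-1}6-h_1.\tag{2}$$

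The omission of $h_1$ is necessary. If it is restored as the first step, then $f_1$ with $x_0=1$ has terminal value $h_1-S-3/2\sim(2/\pi^2-1/6)M^2$, which tends to infinity.

**Theorem 1.2.** *Let $N\ge N_0$, $0<\mu<1$, and $\tanh\eta=\sqrt\mu$. Use the steps $[\mu+(1-\mu)\sin^2k\alpha]^{-1}$ in the order $k=2,\dots,n$. For every $\mu$-strongly convex $f\in\mathcal S$,*

$$|x_N|\le\frac{M\sinh\eta}{\sinh M\eta}\,(1+h_1\sinh^2\eta)\,|x_0|,\tag{3}$$

*with equality for $f(x)=\mu x^2/2$.*

The $N$th root of the factor in (3) tends to $(1-\sqrt\mu)/(1+\sqrt\mu)$. No predetermined schedules have a smaller limit, even on quadratics [10].

**Theorem 1.3.** *One has*

$$\frac38\le\liminf_{N\to\infty}N^2V_N(\mathcal H)\le\limsup_{N\to\infty}N^2V_N(\mathcal S)\le\frac{3\pi^2}{8(\pi^2-6)}<0.9565.\tag{4}$$

Thus Bell's own test functions improve his constant by a factor greater than $1.23$, and no choice of tests from $\mathcal S$ improves it by a factor of $3.15$. For comparison, the optimized gradient method has worst case $(1+o(1))/N^2$ on $\mathcal S$, because a Huber function attains its general bound [7].

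The class $\mathcal S$ is invariant under $f(x)\mapsto R^{-2}f(Rx)$. Theorems 1.1 and 1.2 therefore extend to sums $\sum_jf^{(j)}(\|\Pi_j(x-x_*)\|)$ over an orthogonal decomposition of $\mathbb R^d$, with each $f^{(j)}$ as in the respective theorem, since each block moves along a line. They make no assertion about asymmetric or coupled losses. They also assume exact arithmetic, as intermediate iterates can be exponentially large. We do not compute $N_0$ or close the gap in (4).

As in [3], we view a scalar trajectory as a product of factors $1-h_k\lambda_k$ with varying curvatures. Section 2 bounds the products with constant curvature. Section 3 compares a trajectory with these products, Section 4 proves Theorems 1.1 and 1.2, and Section 5 proves Theorem 1.3. Throughout, $N$ exceeds an absolute constant, and all error terms are uniform in $f$.

## 2 Envelopes of the Chebyshev partial products

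For $\lambda=\sin^2\theta$ with $0<\theta\le\pi/2$, write $u_k=h_k\lambda$. The Chebyshev factorization is

$$\sin M\theta=M\sqrt\lambda\prod_{k=1}^n(1-u_k).\tag{5}$$

Its expansion at zero gives $\sum_kh_k=(M^2-1)/6$, so $S$ in (2) is the sum of the steps. Since $\sin x/x$ decreases,

$$u_l\ge(k/l)^2u_k\qquad(l\ge k),\tag{6}$$

with asymptotic equality for fixed $k,l$ as $M\to\infty$.

Call an index $1\le k<n$ *early* at $\lambda$ if $\theta\ge(k+\frac12)\alpha$, and *late* otherwise. Define

$$G_k(\lambda)=\begin{cases}\log(M\sqrt\lambda)+\sum_{l\le k}\log(u_l-1),&k\text{ early},\\[2pt] -\sum_{l>k}\log(1-u_l),&k\text{ late}.\end{cases}$$

The formulas agree at the junction by (5). For the last index put $G_n(\lambda)=2\max\{0,\log(\lambda/0.99)\}$. This small correction to the natural value zero is used in Lemma 2.2.

Each $G_k$ is continuous, piecewise smooth, and nondecreasing. Away from the junctions, put $D_k=\lambda G_k'$. Then

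$$D_k=\frac12+\sum_{l\le k}\frac{u_l}{u_l-1}\quad(k\text{ early}),\qquad D_k=\sum_{l>k}\frac{u_l}{1-u_l}\quad(k\text{ late}).\tag{7}$$

**Lemma 2.1.** *For $2\le k\le n$,*

$$|1-u_k|\le e^{G_k-G_{k-1}}.\tag{8}$$

*If $u_k\ge2$, then $k$ is early and equality holds. If $k<n$ is late, then*

$$D_k\ge G_k,\qquad D_k\ge G_{k-1}-1.81.\tag{9}$$

*Proof.* It suffices to prove (8) with $G_n$ replaced by zero. By (5), its right side then equals $|1-u_k|/|\sin M\theta|$, extended continuously, when $|\theta-k\alpha|\le\alpha/2$. It equals $|1-u_k|$ otherwise. If $u_k\ge2$, then $\sin\theta>\frac54\sin k\alpha\ge\sin((k+\frac12)\alpha)$, so $k$ is early.

The first inequality in (9) holds term by term. For the second, write

$$1-u_l=w_l\sin(l\alpha-\theta),\qquad w_l=\frac{\sin(l\alpha+\theta)}{\sin^2l\alpha}.$$

The positive numbers $w_l$ decrease with $l$. The description above, together with $|\sin Mx|\le M|\sin x|$ and $\sin(\alpha/2)\ge1/M$, gives

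$$e^{G_k-G_{k-1}}\ge w_k\max\{|\sin(k\alpha-\theta)|,\,1/M\}.$$

Since $\sin((k+1)\alpha-\theta)\le|\sin(k\alpha-\theta)|+\pi/M$, we obtain $1-u_{k+1}\le(1+\pi)e^{G_k-G_{k-1}}$. Put $z=1/(1-u_{k+1})$ and keep only the first term of $D_k-G_k$. Then

$$D_k-G_{k-1}\ge z-1-2\log z-\log(1+\pi)\ge1-2\log2-\log(1+\pi)>-1.81.\qquad\square$$

The next lemma shows that the envelope of a block of consecutive factors increases with the curvature unless it is already small. Fix $B=7/2$.

**Lemma 2.2.** *Let $2\le i\le k\le n$ and $u_i\ge2$. If*

$$G_{k-1}\ge X_i:=G_{i-1}-\log(Bu_i),\tag{10}$$

*then $D_k\ge D_{i-1}$.*

*Proof.* For early $k$ this follows from (7). For the other cases, note that $X_2\le X_3\le\dots\le X_i$. Since $u_1=4u_2\cos^2\alpha$ and $u_2\ge2$,

$$X_2\ge\log(M\sqrt\lambda)-o(1)\ge\log(2\sqrt2\,\pi)-o(1)>2.18,\qquad D_1\le\tfrac12+\tfrac87+o(1)<1.65.\tag{11}$$

*The case $k=n$.* If $\lambda\le0.99$, then $G_{n-1}=-\log(1-u_n)<5$. Now (10) and (11) force $M\sqrt\lambda<e^6$, so $G_{n-1}=o(1)$, contradicting (10). Hence $\lambda>0.99$. If $i\ge3$, then $X_i\ge X_3\ge3\log M-O(1)$. This also contradicts (10), because $G_{n-1}\le G_{n-1}(1)=2\log\cot(\alpha/2)\le2\log M$. Thus $i=2$, and $D_n=2>D_1$.

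*The case of late $k$ and $i=2$.* If $M\sqrt\lambda\ge e^4$, then (9)–(11) give $D_k>2$. If $u_k\le2/5$, then (8) and (9) give

$$D_k\ge G_{k-1}+\log(3/5)>1.65.$$

Otherwise $k$ is bounded by an absolute constant, because $u_k\le M^2\lambda/(4k^2)$. By (6),

$$D_k\ge\max\{8,\,2k^2/5\}\sum_{k<l\le n}l^{-2}.$$

As $n\to\infty$, the right side has limit greater than $1.77$ for $k\le4$, and at least $2k^2/(5(k+1))\ge5/3$ for $k\ge5$. So $D_k>D_1$.

*The case of late $k$ and $i\ge3$.* By (9) it suffices to prove $X_i-D_{i-1}\ge1.81$. This difference increases with $\lambda$, since $\lambda X_i'=D_{i-1}-1>0$ and $D_{i-1}$ decreases. We may therefore take $u_i=2$, which implies $i\alpha\le\pi/4$. For $i=3$ the difference tends to

$$\log\frac{51\sqrt2\,\pi}2-\frac12-\frac{18}{17}-\frac97>1.88.$$

For $i\ge4$, use that $\sin x/\sin(\sigma x)$ decreases in $x\in(0,\pi/4]$ when $0<\sigma<1$. This gives $u_l\ge\csc^2(l\pi/(4i))$ for $l<i$. Also $M\sqrt\lambda\ge4i$. Consequently

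$$X_i-D_{i-1}\ge Q_i:=\log\frac{4i}7-\frac12+\sum_{l<i}\varphi\Big(\frac{l\pi}{4i}\Big),\qquad\varphi(x)=2\log\cot x-\sec^2x.$$

We have $\varphi(\sigma x)\ge\varphi(x)-2\log\sigma$ and $\varphi(\pi/4)=-2$. Hence

$$Q_{i+1}-Q_i\ge(2i+1)\log(1+1/i)-2>0.$$

In $Q_4$, the three cotangents have product greater than $18$ and the squared secants have sum less than $3.7$. Thus $Q_i\ge Q_4>2.4$. $\square$

## 3 Comparison with a single quadratic

Fix a nonzero $f\in\mathcal S$. Its secant curvature $\ell$ is continuous and positive. Consider positive numbers $r_1,\dots,r_n$ such that

$$r_k\le m_kr_{k-1},\qquad m_k=|1-h_k\lambda_k|,\qquad\lambda_k=\ell(r_{k-1})\qquad(2\le k\le n).\tag{12}$$

The inequality is allowed for the sake of Theorem 1.2. Write $P_{i,k}=\prod_{i<l\le k}m_l$.

In Lemma 3.1 and Proposition 3.2, assume that $h_k\lambda_k>2$ for some $k$, and let $K$ be the last such index. Then

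$$r_K\ge\dots\ge r_n,\qquad\lambda_{K+1}\le\dots\le\lambda_n.\tag{13}$$

Put $\lambda_*=2/h_K$ and $a=\max_{2\le k\le K}\lambda_k>\lambda_*$.

Convexity limits how far one step can pass a given level. Suppose that $i\le K<k$, $\lambda\ge\lambda_*$, and $\lambda_k<\lambda\le\lambda_i$. Choose $y\in[r_{i-1},r_{k-1})$ with $\ell(y)=\lambda$. Since $h_i\lambda_i\ge2$,

$$r_i\le h_if'(r_{i-1})\le h_if'(y)=u_iy.$$

It follows that $y<r_{k-1}\le u_iP_{i,k-1}\,y$. Together with $f'(r_{k-1})\ge\lambda y$, this gives

$$u_iP_{i,k-1}>1,\qquad\lambda_k\ge\frac\lambda{u_iP_{i,k-1}}.\tag{14}$$

**Lemma 3.1.** *If $k>K$ and $\lambda_k<\lambda_*$, then $P_{K,k}\le Be^{G_k(\lambda_*)-G_K(\lambda_*)}$.*

*Proof.* Evaluate all $u_l$ and $G_l$ at $\lambda_*$, and put $\rho_l=2P_{K,l}\le2$. The indices in question are consecutive, starting at $K+1$. For each of them, (14) with $i=K$ gives

$$\rho_{k-1}>1,\qquad m_k\le\max\{u_k-1,\ 1-u_k/\rho_{k-1}\}.$$

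Suppose $K\ge5$, and assume $\rho_{k-1}\le2(u_{k-1}-1)$, which holds for $k=K+1$. By (6),

$$u_k\Big(1+\frac1{\rho_{k-1}}\Big)\ge\frac{25}{36}\Big(1+\frac{\rho_{k-1}}2\Big)\Big(1+\frac1{\rho_{k-1}}\Big)\ge\frac{25}{36}\Big(\frac32+\sqrt2\Big)>2.$$

Hence $m_k\le u_k-1$ and $\rho_k\le2(u_k-1)$. Induction and (8) prove the assertion, with $1$ in place of $B$.

If $K\in\{3,4\}$, then $9/8\le u_{K+1}<4/3$. Therefore $m_{K+1}\le1-u_{K+1}/2\le B(u_{K+1}-1)$. Also $\rho_{K+1}<1$, so no further index occurs.

If $K=2$, then $8/9\le u_3<1$ and $u_4\ge1/2$. We obtain successively $m_3\le5/9$, $\rho_3\le10/9$, $m_4\le11/20$, and $\rho_4<1$, for as long as these indices occur. Since $\theta/\alpha\to\sqrt8$,

$$e^{G_3-G_2}\to\frac1{9\sin((3-\sqrt8)\pi)}>\frac15,\qquad e^{G_4-G_3}\to\frac12.$$

The required constants are at most $25/9$ and $55/18$, both less than $B$. $\square$

We now raise the comparison curvature from $\lambda_*$ to $a$.

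**Proposition 3.2.** *The following statement holds at $\lambda=a$:*

$$P_{1,k}\le\frac{0.88}{M\sqrt\lambda}\,e^{G_k(\lambda)}\quad\text{for }k=K\text{ and for every }k>K\text{ with }\lambda_k\le\lambda.\tag{15}$$

*Proof.* For $\lambda\in[\lambda_*,a]$, let $i=i(\lambda)$ be the largest index in $[2,K]$ with $\lambda_i\ge\lambda$. This is a nonincreasing, left-continuous step function, and $i(\lambda_*)=K$. Define

$$F_k(\lambda)=G_k(\lambda)-G_{i-1}(\lambda)-\log P_{i,k}.$$

We prove by induction on $k\ge K$ that $F_k\ge-\log B$ on $I_k$, where

$$I_K=[\lambda_*,a],\qquad I_k=[\max\{\lambda_*,\lambda_k\},a]\quad(k>K).$$

These intervals are nested by (13), and may be empty.

If $l\le K$ and $\lambda_l\le\lambda$, then $u_l\ge2$ gives

$$m_l\le u_l-1=e^{G_l-G_{l-1}}.\tag{16}$$

Thus $F_K\ge G_i-G_{i-1}\ge0$.

Let $k>K$ with $I_k$ nonempty, and consider its left endpoint. If $\lambda_k<\lambda_*$, the bound there is Lemma 3.1, since $G_{K-1}(\lambda_*)=G_K(\lambda_*)$. Otherwise (8) gives $F_k(\lambda_k)\ge F_{k-1}(\lambda_k)\ge-\log B$.

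It remains to show that $F_k$ is nondecreasing on $I_k$. In the interior, the induction hypothesis and (14) give

$$G_{k-1}\ge G_{i-1}+\log P_{i,k-1}-\log B>G_{i-1}-\log(Bu_i).$$

Lemma 2.2 shows that $F_k$ is nondecreasing wherever $i$ is constant. Where $i$ drops to $i'$, inequality (16) applies to every $l\in(i',i]$. The jump of $F_k$ is therefore

$$\sum_{i'<l\le i}\log\frac{u_{l-1}-1}{m_l}\ge0.$$

This completes the induction.

At $\lambda=a$, inequality (16) gives $P_{1,i}\le e^{G_i-G_1}$. Multiplying by $P_{i,k}\le Be^{G_k-G_{i-1}}$ yields

$$P_{1,k}\le\frac{B(u_i-1)}{M\sqrt a\,(u_1-1)}\,e^{G_k}.$$

Finally, $B(u_i-1)/(u_1-1)\le Bu_2/u_1=7/(8\cos^2\alpha)<0.88$. $\square$

**Lemma 3.3.** *Suppose that (13) and (15) hold for some index $K$ and some $\lambda\in(0,1]$. Then*

$$P_{1,n}\le\frac{0.9}{M\sqrt\lambda}.$$

*Proof.* Let $j$ be the last index covered by (15). The later curvatures are nondecreasing and exceed $\lambda$. By (8) and monotonicity of the envelopes,

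$$\log P_{j,n}\le\sum_{l>j}\big[G_l(\lambda_l)-G_{l-1}(\lambda_l)\big]\le G_n(1)-G_j(\lambda).$$

Combine this with (15) and $0.88\cdot0.99^{-2}<0.9$. $\square$

## 4 The exact worst cases

In both proofs we may assume that no iterate is zero, since zero is a fixed point. Put $r_k=|x_{k-1}|$.

*Proof of Theorem 1.2.* The function $\tilde f(x)=(f(x)-\mu x^2/2)/(1-\mu)$ belongs to $\mathcal S$. Define $\lambda_k$ and $m_k$ from $\tilde f$ as in (12). Since $\sinh^2\eta=\mu/(1-\mu)$, the iteration gives

$$r_k=\frac{m_k}{1+h_k\sinh^2\eta}\,r_{k-1}.$$

Thus (12) holds. If every $h_k\lambda_k$ is at most two, then $P_{1,n}\le1$. Otherwise Proposition 3.2 and Lemma 3.3 give the same bound, because $M\sqrt a\ge M\sin2\alpha\ge4$. Hence

$$|x_N|\le|x_0|\prod_{k=2}^n(1+h_k\sinh^2\eta)^{-1},$$

with equality when $\tilde f=0$. Evaluating (5) at the imaginary angle $\theta=\sqrt{-1}\,\eta$ gives (3). $\square$

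*Proof of Theorem 1.1.* The affine test attains $1/(4S+2)$. For the upper bound, let $f\ne0$ and $r_1\le1$. Then (12) holds with equality.

Suppose first that $h_k\lambda_k\le1$ for every $k$. The iterates approach zero from one side. With $t=f'(r_n)$ we have $r_n\le1-St$, and smoothness gives

$$f(x_N)\le tr_n-t^2/2\le t-(S+\tfrac12)t^2\le\frac1{4S+2}.$$

For every other trajectory we prove $f(x_N)\le3.3/M^2$. This suffices, since $M^2/(4S+2)\to3.82\ldots$.

We first find $K$ and $a$ with $h_Ka>1$ for which (13) holds and (15) holds at $a$. If some $h_k\lambda_k$ exceeds two, Proposition 3.2 supplies them. Otherwise every $m_k\le1$. Choose $K$ with $h_K\lambda_K>1$ and put $a=\lambda_K$. At $\lambda=1/h_K$,

$$\prod_{l<K}(u_l-1)=\prod_{l=1}^{K-1}\frac{\sin(2K-l)\alpha}{\sin l\alpha}\ge2\cos\alpha,$$

because every quotient is at least one and the first is at least $2\cos\alpha$. Therefore $e^{G_{K-1}(a)}\ge2M\sqrt a\cos\alpha$. Any $k>K$ with $\lambda_k\le a$ has $\lambda_k=a$, so (8) gives $P_{1,k}\le e^{G_k(a)-G_{K-1}(a)}$ for all indices in (15). This proves (15) at $a$.

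The curvature at the final point may exceed $a$, so we continue (15) further. Let $b$ be the least $\lambda\in[a,1]$ satisfying one of the following closed conditions:

1. $\lambda\ge\min\{1/4,\ \ell(r_n)\}$;
2. some $k>K$ has $\lambda_k\le\lambda$ and $G_{k-1}(\lambda)\le1.4$.

We claim that $D_k\ge1/2$ for $a<\lambda<b$ and for every index $k$ in (15). Here $\lambda<1/4$, and early indices satisfy the claim by (7). Since $u_K>1$, we have $K<n$ and $u_{K+1}>4/9$, which proves it for $k=K$. The index $n$ does not occur, because $G_{n-1}\le-\log(1-h_n/4)<1.4$. Finally, suppose that $K<k<n$ is late and $D_k<1/2$. Then $u_{k+1}<1/3$, and (6) gives $u_k<16/27$. By (8) and (9),

$$G_{k-1}\le D_k-\log(1-u_k)<\frac12+\log\frac{27}{11}<1.4,$$

contrary to $\lambda<b$.

The claim says that the right side of (15) is nondecreasing in $\lambda$ on $[a,b]$ once the index $k$ has entered. When it enters, at $\lambda=\lambda_k$, its inequality follows from that for $k-1$ and (8). Induction on $k$ therefore proves (15) at $b$. Lemma 3.3 now gives $r_n\le0.9/(M\sqrt b)$.

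Convexity gives $f(x_N)\le r_nf'(r_n)$. If condition 1 holds at $b$, then $\ell(r_n)\le4b$, so $r_nf'(r_n)\le3.24/M^2$. If condition 2 holds for an index $k$, then (13) and the inequality (15) for $k-1$ give

$$f'(r_n)\le f'(r_{k-1})\le b\,r_{k-1}\le0.88\,e^{1.4}\sqrt b/M.$$

In this case $r_nf'(r_n)\le0.9\cdot0.88\,e^{1.4}/M^2<3.3/M^2$. $\square$

## 5 Overshoot and the constant 3/8

The upper bound in (4) follows from (2), since $S\sim(2/3-4/\pi^2)N^2$.

For the lower bound we use Bell's interpolation identity [4, Lemma 2.1]. If $P(x)=x-Sx^3+\cdots$ is odd of degree at most $2N+1$, and $0<z_1<\dots<z_N\le1$, then

$$S=\sum_jz_j^{-2}+\sum_j(-1)^jb_jP(z_j),\qquad b_j=z_j^{-3}\prod_{k\ne j}\frac{z_k^2}{|z_j^2-z_k^2|}.\tag{17}$$

Put $L=2N+1$ and $T(x)=\sin(L\arcsin x)$. Fix $z_j=\sin((2j+1)\pi/(2L))$ for $j\ge2$, so that $T(z_j)=(-1)^j$. We will use three choices of $z_1$.

Suppose that, for arbitrarily large $N$, some schedule $s$ has worst case at most $\varepsilon=3/(2L^2)$ on $\mathcal H$. We derive a contradiction.

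As in [4, Lemma 6.2], we may replace negative steps by zero. Indeed, for each $f\in\mathcal H$ the reachable points form a symmetric interval, and a negative step maps that interval onto a superset.

Now write $S=\sum_js_j$ and $P(x)=x\prod_j(1-s_jx^2)$. The quadratic and affine tests give

$$\max_{[0,1]}|P|\le\sqrt3/L,\qquad S\ge L^2/6-1/2.$$

Apply (17) to $P$ and to $T/L$ with $z_1=\sin(3\pi/(2L))$. Comparison gives $S\le\sqrt3\,L^2/6$, and hence $\varepsilon(1+S)<1$.

Let $s_*$ be a longest step, and let $S_-$ and $S_+$ be the sums of the steps before and after it. Run the schedule on $f_t$ with $t=1/(1+S_-)$ and $x_0=1$. The longest step maps $t$ to $-(s_*-1)t$. If $s_*\ge S_++2$, all later iterates stay in the negative affine region, and the terminal value is $(s_*-S_+-3/2)t^2$. Then

$$s_*\le S_++\tfrac32+\varepsilon(1+S_-)^2\le S_++S_-+\tfrac52.$$

In either case $s_*\le S/2+2$. Thus $P$ is nonnegative at $(S/2+2)^{-1/2}$, which is at most $\zeta/L$ for $\zeta=\sqrt{12}$.

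Use this point as $z_1$ in (17), and discard its nonpositive term $-b_1P(z_1)$. Each $b_j$ with $j\ge2$ increases with $z_1\in(0,z_2)$, and $\zeta/L<z_2$. Consequently

$$\frac S2-2\le\sum_{j\ge2}z_j^{-2}+\frac{\sqrt3}L\,A,\tag{18}$$

where $A$ is the value of $\sum_{j\ge2}b_j$ at $z_1=\zeta/L$.

Dominated convergence gives

$$L^{-2}\sum_{j\ge2}z_j^{-2}\to\frac1{12}-\delta,\qquad\delta=\frac{40}{9\pi^2}-\frac5{12}.$$

To evaluate $A$, apply (17) to $T/L$ with $z_1=\zeta/L$. The product formula for the cosine yields

$$L^{-3}A\to\delta-\beta,\qquad\beta=\frac{\tan\zeta}{\zeta^3}\Big(\frac{48}{\pi^2}-1\Big)\Big(1-\frac{16}{3\pi^2}\Big).$$

Dividing (18) by $L^2$ and using $S\ge L^2/6-1/2$, we obtain $\delta\le\sqrt3(\delta-\beta)$, that is, $\beta\le(1-1/\sqrt3)\delta$.

However, $\delta<0.03366$, so the right side is less than $0.01423$. Also $\tan\zeta>0.334$, $\zeta^3<41.57$, and the product of the two parentheses in $\beta$ exceeds $1.775$. Hence $\beta>0.01426$, a contradiction.

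Therefore $V_N(\mathcal H)\ge3/(2(2N+1)^2)$ for all sufficiently large $N$, which completes the proof of Theorem 1.3. $\square$

## References

[1] N. Agarwal, S. Goel, and C. Zhang. Acceleration via fractal learning rate schedules. *International Conference on Machine Learning*, 2021.

[2] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530.

[3] J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.

[4] L. Bell. An elliptic constant in lower bounds for gradient descent. September 2026.

[5] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming* 145 (2014), 451–482.

[6] Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100.

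[7] D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Mathematical Programming* 159 (2016), 81–107.

[8] A. S. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity* 8 (1992), 153–175.

[9] Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.

[10] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics* 32 (1953), 243–255.
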